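# The Exact Error Exponent of Robust Model Selection in Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing between a sparse Erdős–Rényi graph and a two-block stochastic block model with hidden labels is a basic decision problem in network analysis. It is known when the choice can be made consistently. We determine how fast the optimal error decays and how much misspecification the decision tolerates. Let the edge probabilities be $(c\pm\lambda)/n$. First, we prove that the Chernoff information per vertex converges to the maximum of an explicit Bethe-type functional whenever $|\lambda|^3\le\kappa_0c^2$, for an absolute constant $\kappa_0$. The formula is exact at bounded degree, and it covers every signal-to-noise ratio once the degree is a large enough constant. It fails when $\lambda^3\ge100c^2$. Second, we show that this exponent $J^\star$ governs robustness. Over Kullback–Leibler balls of radius $C_n\to\infty$ around the two graph laws, the minimax error is asymptotic to $\frac12\min\{1,C_n/(nJ^\star)\}$, and the Bayes factor test has twice this error. Third, we give a scalar formula for $J^\star$ with relative error $O(\lambda^2/c^2)$.

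## 1 Introduction

Whether a network has communities is often the first question asked of it. For sparse networks, the simplest version compares an Erdős–Rényi (ER) graph of mean degree $c$ with a stochastic block model (SBM) whose within- and between-block edge probabilities are $(c\pm\lambda)/n$. The two models are contiguous if $\lambda^2<c$ and can be told apart if $\lambda^2>c$ [15].

A threshold does not say how strong the evidence is, or whether it survives a small error in either model. This paper asks:

*At what exponential rate can a sparse block model with hidden labels be detected, and how much misspecification can that decision withstand?*

Papamichalis, Ruane, Lunagómez and Chandna [20] raise these questions in the robustness framework of Watson and Holmes [24]. They compute the Chernoff exponent $J(\lambda)\approx\lambda^2/(16c)$ for known labels, and their Lemma 4.7 and Theorem 4.8 assert that hiding the labels leaves it unchanged. Contiguity rules this out. Their proof identifies the model with fixed labels with the mixture over labels, so the exponent for hidden labels remains to be found.

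**Earlier work on block models.** The Kullback–Leibler (KL) divergence per vertex follows from the mutual information formulas of Coja-Oghlan, Krzakala, Perkins and Zdeborová [4] for $\lambda<0$ and of Yu and Polyanskiy [25] for $\lambda>0$. The second case is harder because the usual interpolation lacks convexity [7]. These results describe the typical value of the likelihood ratio. Error exponents depend on its large deviations, or equivalently on its moments of order $t\in(0,1)$. Work on adversarial corruption [6, 11] gives robust recovery algorithms but does not address these exponents. To our knowledge, for $\lambda>\sqrt c$ the literature does not even show that the Chernoff exponent exists.

**Fractional moments of spin glasses.** The likelihood ratio is the partition function of a diluted spin glass. For the dense Sherrington–Kirkpatrick model, Kondor [12] predicted that fractional moments of large enough order are replica symmetric. Talagrand [23] proved a Parisi-type formula for all orders; see [3, 21] for recent developments. For diluted models, Rivoire [22] developed a non-rigorous cavity method for large deviations, and our functional is of his type. The recent proofs of the Mézard–Parisi formula [16, 19] concern the typical free energy of convex models. Comparisons of sparse with dense models [5, 10] leave an error that vanishes only as the degree diverges.

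**Contributions.** Our first goal is an exact formula for the exponent. The proof uses Franz–Leone interpolation [8], the Aizenman–Sims–Starr scheme [1], Ghirlanda–Guerra identities [9], and Panchenko's spin distributions and ultrametricity theorem [17, 18]. We add three ingredients:

- A contraction argument shows that the sign of $\lambda$ has no effect on the limit, which removes the lack of convexity.
- A Hardy-type inequality gives replica symmetry in the Gaussian limit, with a uniform margin, for every order $t\ge0.45$ and every signal-to-noise ratio.
- We compare the sparse and Gaussian models only through second-order remainders. The margin absorbs the difference, so no error is left.

Our second goal is to turn the exponent into an exact minimax risk under misspecification.

Section 2 fixes notation and Section 3 states the formula. Section 4 treats robust model selection, Section 5 computation, and Section 6 limitations. All proofs follow the references.

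## 2 Background and setup

### 2.1 Sparse ER versus unlabelled SBM

Fix $c>0$ and $|\lambda|<c$. Under $P_0$, each pair in $[n]$ is an edge independently with probability $c/n$. Under $P_1$, unobserved labels $\sigma_i\in\{\pm1\}$ are independent and uniform. Given the labels, each pair $ij$ is an edge independently with probability $(c+\lambda\sigma_i\sigma_j)/n$. Put
$$\theta=\lambda/c,\qquad \beta=c\theta^2=\lambda^2/c,\qquad \kappa=\beta|\theta|=|\lambda|^3/c^2 .$$
Thus $\beta$ is the signal-to-noise ratio.

Let $\Lambda_n=\log(P_1/P_0)$. The Bayes factor test selects the SBM when $\Lambda_n\ge0$. Define
$$\Phi_n(t)=-\frac1n\log\sum_GP_0(G)^{1-t}P_1(G)^t,\qquad \mathcal C_n=n\max_{0\le t\le1}\Phi_n(t).$$
Then $\mathcal C_n$ is the Chernoff information, and $\Phi_n(t)/(1-t)$ is the Rényi divergence of order $t$ per vertex.

### 2.2 A tilted Bethe functional

Let $\pi$ be a symmetric probability law on $[-1,1]$. Take $D\sim\mathrm{Poisson}(c)$ and $m_1,m_2,\ldots\sim\pi$, all independent, and set
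$$z_\pm=\prod_{j\le D}(1\pm\theta m_j),\qquad z=\frac{z_++z_-}2 .$$
Define
$$\mathcal B_t(\pi)=-\log\mathrm Ez^t+\frac c2\Big(\mathrm E(1+\theta m_1m_2)^t-1\Big),$$
$$\Phi(t)=\max_\pi\mathcal B_t(\pi),\qquad J^\star=\max_{0\le t\le1}\Phi(t).$$
By compactness the maxima are attained and $\Phi$ is continuous.

## 3 Exact information exponents for sparse ER vs. SBM

**Theorem 3.1 (Error exponent with hidden labels).** *There is an absolute constant $\kappa_0>0$ such that the following hold whenever $|\lambda|^3\le\kappa_0c^2$.*

1. ***Rényi divergences.*** *$\Phi_n(t)\to\Phi(t)$ for every $t\in[0.45,1]$.*
2. ***Chernoff information.*** *$\mathcal C_n/n\to J^\star$, and $J^\star>0$ if and only if $\lambda^2>c$.*
3. ***Error probabilities.*** *If $\lambda^2>c$, both error probabilities of the Bayes factor test equal $\exp\{-nJ^\star+o(n)\}$. Hence so does the optimal Bayes risk.*

**Interpretation.** The hypothesis can be written $c\ge\beta^3/\kappa_0^2$. For a large fixed degree, it covers the subcritical phase, the threshold, and all signal-to-noise ratios up to order $c^{1/3}$. Throughout this range, assortative and disassortative models of equal strength have exactly the same exponent.

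For assortative models, the range is optimal up to the value of $\kappa_0$.

**Proposition 3.2 (Sharpness of the range).** *If $\lambda^3\ge100c^2$, then $\limsup_n\mathcal C_n/n<J^\star$.*

In that regime, errors caused by very unequal block sizes are more likely than $J^\star$ predicts.

## 4 Minimax theory for robust model selection

Let $\varphi(G)\in[0,1]$ be the probability of selecting the SBM. Its worst-case risk over KL balls around the two graph laws is
$$\mathcal R_n(\varphi;C)=\frac12\sup_{\mathrm{KL}(Q\|P_0)\le C}\mathrm E_Q\varphi+\frac12\sup_{\mathrm{KL}(Q\|P_1)\le C}\mathrm E_Q(1-\varphi).$$
Watson and Holmes place the ball around the posterior instead. Let $\mathcal R_n^{\rm WH}(C)$ be the expectation, under $(P_0+P_1)/2$, of the largest posterior error probability of the Bayes factor test over that ball.

**Theorem 4.1 (Exact robust risks).** *Assume $\lambda^2>c$ and $|\lambda|^3\le\kappa_0c^2$, and let $C_n\to\infty$.*

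1. ***Minimax risk.*** *We have*
$$\inf_\varphi\mathcal R_n(\varphi;C_n)\sim\frac12\min\Big\{1,\frac{C_n}{nJ^\star}\Big\}.$$
*If $C_n\le nJ^\star$, this is attained by clipping $1-t_n+t_n(1-t_n)\Lambda_n/\mathcal C_n$ to $[0,1]$, where $t_n$ maximizes $\Phi_n$.*
2. ***Bayes factor test.*** *Its worst-case risk is asymptotic to $\min\{1,C_n/(nJ^\star)\}$.*
3. ***Posterior balls.*** *For $a>0$, $\mathcal R_n^{\rm WH}(e^{-an})=\exp\{-n\min(J^\star,a)+o(n)\}$.*

**Interpretation.** $J^\star$ is the misspecification per vertex at which no rule does better than a coin toss. A diverging radius $o(n)$ around the graph laws preserves consistency but destroys exponential decay, contrary to [20, Theorem 4.5]. Randomized rules of the form in part 1 appear in Levy's treatment [14] of Huber's robust testing problem [13].

## 5 Computation of the exponent

For a standard Gaussian variable $\xi$, let
$$\mathcal G_t(x)=\frac{t\beta x}2-\frac{t(1-t)\beta x^2}4-\log\mathrm E\cosh^t(\sqrt{\beta x}\,\xi).$$

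**Proposition 5.1 (Fixed point and scalar approximation).** *Assume $\beta>1$, $\kappa\le\kappa_0$ and $t\in[0.45,1)$.*

1. *Every maximizer $\pi$ of $\mathcal B_t$ is the law of $(z_+-z_-)/(z_++z_-)$ under the weight $z^t/\mathrm Ez^t$.*
2. *With an absolute implied constant, $\Phi(t)=(1+O(\theta^2))\max_{0\le x\le1}\mathcal G_t(x)$.*

*Consequently*
$$J^\star=(1+O(\theta^2))\max_{1/2\le t\le1}\ \max_{0\le x\le1}\mathcal G_t(x)\asymp\beta(1-1/\beta)^3.$$

For large $\beta$ the scalar expression is $\beta/16-\frac12\log2+o(1)$. Hiding the labels therefore costs $\frac12\log2$ per vertex even when the signal is strong.

## 6 Discussion

One number, $J^\star$, gives the optimal error exponent, the minimax risk under misspecification, and the radius at which model selection breaks down.

Three limitations remain. First, $\kappa_0$ is small and we have not computed it, so above the threshold the theorem does not cover small degrees. Second, we do not identify the exponent in the regime of Proposition 3.2. Third, we make no claim of equality for Rényi orders below $0.45$. Replica symmetry is expected to break at small orders, but those orders do not affect $J^\star$.

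## Supplementary proofs

Throughout, $t\in(0,1)$ and $K$ is an absolute constant that may change from line to line. The constant $\kappa_0$ is chosen last.

For even $k\ge2$ we have $\binom tk<0$. Put $w_k=c\theta^k|\binom tk|$ and $q_k=\int m^k\,d\pi$. Sums involving $w_k$ run over even $k\ge2$. Then
$$\mathcal B_t(\pi)=-\log\mathrm Ez^t-\frac12\sum_kw_kq_k^2,\qquad w_2=\frac{t(1-t)\beta}2,\qquad \frac{\theta^{k-2}}{k^2}w_2\le w_k\le\theta^{k-2}w_2.\tag{1}$$

### A signed Poisson model

For $b\in[0,1]$, place $\mathrm{Poisson}(cn/2)$ edges on $[n]$, with independent uniform endpoints and independent signs $\zeta_e$ of mean $b$. Let
$$Z_n=2^{-n}\sum_\sigma\exp\Big\{-\frac{bc\theta}{2n}\Big(\sum_i\sigma_i\Big)^2\Big\}\prod_{e=ij}(1+\theta\zeta_e\sigma_i\sigma_j),\qquad\psi_n(b)=\frac1n\log\mathrm EZ_n^t .$$
Note that $\mathrm EZ_n=1$.

The *state* of this system is the law of its Gibbs measure when the disorder is reweighted by $Z_n^t/\mathrm EZ_n^t$. We write $\mathbb E$ for expectation under that law, including any fresh randomness. Brackets $\langle\cdot\rangle$ average over independent Gibbs samples $\sigma^1,\sigma^2,\ldots$, called replicas, and $\nu=\mathbb E\langle\cdot\rangle$. For a finite set $A$ of replicas, let $\sigma_i^A=\prod_{a\in A}\sigma_i^a$. The *multi-overlaps* are $R_A=n^{-1}\sum_i\sigma_i^A$.

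Raising the Poisson rate of a random factor $Y$ changes $\log\mathrm EZ_n^t$ at rate
$$\mathbb E\langle Y\rangle^t-1.\tag{2}$$

**Lemma S.1.**

(a) $\psi_n(1)=-\Phi_n(t)+o(1)$.

(b) $\psi_n(0)\le-\Phi(t)$.

(c) $-\frac34(\beta-1)_+^2-o(1)\le\psi_n(b)\le0$.

(d) If $\beta>1$ and $t\ge0.45$, then $\nu(R_{12}^2>12(\beta-1))$ is exponentially small in $n$.

*Proof.* (a) At a simple graph $G$ with $|G|$ edges, the likelihood ratio equals $Z_n(G)e^{O(1+|G|/n)}$. The simple graph underlying the Poisson multigraph equals $G$ with probability $P_0(G)e^{O(1+|G|/n)}$. Given this event, loops and repeated edges change the expectation of $Z_n^t$ by a factor of the same form. Since $Z_n(G)=e^{O(n+|G|)}$, graphs with more than $n^{3/2}$ edges are negligible.

(b) Use edges at rate $scn/2$, together with factors $1+\theta m\sigma_i$ at rate $(1-s)cn$, where $m\sim\pi$ and $i$ is uniform. At $s=0$, $n^{-1}\log\mathrm EZ^t=\log\mathrm Ez^t$. By (2), its derivative in $s$ is
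$$\sum_kw_k\,\nu\big[q_kR_{[k]}-\tfrac12R_{[k]}^2\big]\le\frac12\sum_kw_kq_k^2 .$$

(c) Let $Z^{(2)}(I)$ be the part of $Z_n^2$ coming from pairs with $R_{12}\in I$. Each pair has expected weight $4^{-n}e^{n\beta R_{12}^2/2}$. The binomial rate function is at least $x^2/2+x^4/12$, so
$$\mathrm EZ^{(2)}(I)\le(n+1)\sup_{x\in I}\exp\{n[(\beta-1)x^2/2-x^4/12]\}.$$
The bracket is at most $\frac34(\beta-1)_+^2$. Hölder's and Jensen's inequalities give $(\mathrm EZ_n^2)^{t-1}\le\mathrm EZ_n^t\le1$.

(d) On $I=\{x^2>12(\beta-1)\}$ the bracket is at most $-6(\beta-1)^2$. Since $Z^{(2)}(I)\le Z_n^2$, we have $\nu(R_{12}\in I)\le(\mathrm EZ^{(2)}(I))^{t/2}/\mathrm EZ_n^t$. Now use (c) and $3t>3/4$. ∎

If $\beta\le1$, parts (a)–(c) and $\mathcal B_t(\delta_0)=0$ give $\Phi_n(t)\to0=\Phi(t)$. By concavity $\mathcal C_n/n\le2\Phi_n(1/2)\to0$, which proves Theorem 3.1 in this case.

From here through the proof of Theorem 3.1, assume $\beta>1$ and $\kappa\le\kappa_0$. In particular $|\theta|\le\kappa_0$.

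### Stable states

Pad configurations with independent uniform spins. States then lie in the compact metrizable space of laws of random probability measures on $\{\pm1\}^{\mathbb N}$. Limits of our states are invariant under finite permutations of the coordinates. For such a limit, $R_A$ is defined as the limiting average of $\sigma_i^A$. The first $N$ coordinates approximate it in $L^2$ within $O(N^{-1/2})$, so multi-overlaps pass to limits.

Call a permutation-invariant state *stable* if
$$\mathbb E\big[\langle fg\rangle\langle XY\rangle^{t-1}\big]=\mathbb E\big[\langle f\rangle\langle X\rangle^{t-1}\big]\,\mathbb E\big[\langle g\rangle\langle Y\rangle^{t-1}\big]\tag{3}$$
whenever $X,Y>0$ and the pairs $(f,X)$ and $(g,Y)$ depend on disjoint finite sets of coordinates. Taking $f=X$ and $g=Y$ gives
$$\mathbb E\langle XY\rangle^t=\mathbb E\langle X\rangle^t\,\mathbb E\langle Y\rangle^t.\tag{4}$$
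Taking $X=Y=1$, $f=\sigma_1$ and $g=\sigma_2$ shows that $R_{\{1\}}$ is constant.

We obtain stability by a perturbation. Enumerate the pairs $(k_p,\mathcal Q_p)$ in which $\mathcal Q_p$ is a nondegenerate closed rational box of real functions on $\{\pm1\}^{k_p}$. Draw $\omega_p$ uniformly from $\mathcal Q_p$, independently over $p$. For each $p\le L$, multiply the Gibbs weights by $\mathrm{Poisson}(L)$ factors $e^{\omega_p}$, each evaluated at $k_p$ uniform sites. The parameters $\omega$ are held fixed in $\mathrm EZ^t$.

The perturbation changes $\log\mathrm EZ^t$ by $O_L(1)$ and preserves Lemma S.1(d). A Poisson number of bounded factors with mean $o(1)$ changes both $\log\mathrm EZ^t$ and the state by $o(1)$. We therefore ignore loops and perturbation factors at any one given vertex.

**Lemma S.2.** Consider any sequence of spin systems with permutation-invariant laws and $\mathrm EZ^t<\infty$. As $n\to\infty$ and then $L\to\infty$, the distance from the perturbed state to the set of stable states tends to zero in probability over $\omega$.

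*Proof.* Let $N=N_{p,\tau}(\sigma)$ count the factors of type $p$ whose argument equals $\tau$. As a function of the coordinate $\omega_p(\tau)$, $\log\mathrm EZ^t$ has first derivative $t\nu[N]$. Its second derivative is
$$t\,\mathbb E\big[\langle N^2\rangle-\langle N\rangle^2\big]+t^2\operatorname{Var}\langle N\rangle\ge t^2\operatorname{Var}_\nu N .$$
Let $Y=e^{\omega_p}$ be evaluated at fresh uniform sites. Mecke's formula for Poisson processes gives
$$\mathbb E\big[\langle fN\rangle\langle X\rangle^{t-1}\big]=L\,\mathbb E\big[\langle fY1_\tau\rangle\langle XY\rangle^{t-1}\big].\tag{5}$$
In particular $0\le\nu[N]\le O_p(L)$. Integrating the second derivative shows that $\operatorname{Var}_\nu(N/L)$ has $\omega$-average $O_{p,t}(1/L)$.

Suppose the lemma fails. Then there is a sequence of $(n,L,\omega)$ along which all these variances vanish, each $\omega_p$ converges, and the state converges to one that is not stable. In the limit we may replace $N/L$ by its mean in (5). That mean is given by (5) with $f=X=1$. We obtain (3) for $g=Y1_\tau$, and hence for every $g$. The limiting functions $Y$ are dense, so (3) holds for all $Y$. This is a contradiction. ∎

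### Adding one spin

Fix a stable state. A *cavity* consists of a new spin $\varepsilon$ and finitely many independent Poisson families of factors $1+\varepsilon y$. Each family has a strength $\vartheta$ with $|\vartheta|\le|\theta|$ and is of one of two kinds:

- A *link* has $y=\vartheta\sigma_j$, where every link uses a different coordinate $j$.
- A *field* has $y=\vartheta m$, where $m\in[-1,1]$ is drawn independently from a given law.

We also allow a deterministic factor $e^{h\varepsilon}$. Let $X$ be the product of all factors and $\bar X$ its average over $\varepsilon$. Put $V=\log\mathbb E\langle\bar X\rangle^t$. Tilt the measure on $(\varepsilon,\sigma)$ by $X$, reweight its law by $\langle\bar X\rangle^t$, and call the resulting replica average $\nu_*$.

For a nonempty set $B$ of replicas, define $H_B$ as follows. Each family contributes its rate times $\vartheta^{|B|}R_B$ for links, or its rate times $\vartheta^{|B|}\mathrm Em^{|B|}$ for fields. Add $h$ if $|B|=1$.

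For $k\ge1$, $A\subseteq[k]$ and $B=A\cup\{k+1,\ldots,k+l\}$, let $\chi_k(B)=\binom{t-k}l$. Let $\chi_k$ vanish on other sets. Evaluating $((1+x)/(1-x))^k$ at $x=1/3$ gives
$$\sum_{|B|=p}|\chi_k(B)|\le2^k3^p.\tag{6}$$

**Lemma S.3.** The multi-overlaps have the same joint law under $\nu_*$ as under $\nu$. Suppose the rates and $h$ vary along a path, and let a dot denote the derivative. If $f$ is a bounded function of $\varepsilon^1,\ldots,\varepsilon^k$ and the multi-overlaps of the first $k$ replicas, then
$$\dot V=\sum_{p\ge1}\binom tp\nu_*\big[\varepsilon^{[p]}\dot H_{[p]}\big],\qquad \dot\nu_*[f]=\sum_{B\ne\emptyset}\chi_k(B)\operatorname{Cov}_*\big(f,\varepsilon^B\dot H_B\big).\tag{7}$$

*Proof.* Condition on $X$. By (4), the tilt preserves $\mathbb E\langle Y\rangle^t$ for every positive function $Y$ of finitely many unused coordinates. Take $Y=1+\sum_ax_ag_a$ and differentiate at $x=0$. Since $t$ is not an integer, every moment $\mathbb E\prod_a\langle g_a\rangle$ is preserved. The unused coordinates determine the multi-overlaps, which proves the first claim.

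Adding one factor to the tilted system replaces $\langle f\rangle$, before normalization of the law, by
$$\Big\langle f\prod_{a\le k}(1+\varepsilon^ay^a)\Big\rangle\langle1+\varepsilon y\rangle^{t-k}=\sum_B\chi_k(B)\langle f\varepsilon^By^B\rangle .$$
By exchangeability, a fresh $\sigma_j^B$ may be replaced by $R_B$ in expectation. Differentiating in $h$ produces the same coefficients on the singletons. The case $k=0$, $f=1$ gives $\dot V$. For general $f$, the derivative of the normalization is the same sum with $f=1$, and subtracting it gives the covariance. ∎

### The signs can be randomized

**Proposition S.4.** For every $t\in(0,1)$, $\psi_n(1)-\psi_n(0)\to0$.

*Proof.* Work with the perturbed system. By (2),
$$\psi_n'(b)=\frac c2\sum_{k\ge3\text{ odd}}\binom tk\theta^k\,\nu[R_{[k]}^2],$$
because the quadratic term in $Z_n$ cancels $k=1$. By dominated convergence, it suffices to show that each term vanishes for fixed $b$, in probability as $n\to\infty$ and then $L\to\infty$.

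Remove spin $n$ and pass to a limit of the remaining system. By Lemma S.2 we may assume that the limit is stable. For $s\in[0,1]$, let $\nu_s$ correspond to the cavity with links of strengths $\pm\theta$ at rates $c(1\pm sb)/2$ and with $h=-sbc\theta R_{\{1\}}$. Then $\nu_1$ is the limit of the full system.

Symmetry among the $n$ sites gives $\nu_1[R_A^2]=\nu_1[R_A\varepsilon^A]$. For odd $|A|$, reversing $\varepsilon$ and all link signs gives $\nu_0[R_A\varepsilon^A]=0$. Along the path, $\dot H_B=bc\theta^{|B|}R_B$ if $|B|\ge3$ is odd, and $\dot H_B=0$ otherwise.

Let $x_k=\nu_s[R_{[k]}^2]^{1/2}$, which does not depend on $s$ by Lemma S.3. For odd $k\ge3$, (6), (7) and the Cauchy–Schwarz inequality give
$$x_k^2\le x_k\,2^k\sum_{p\ge3\text{ odd}}c(3|\theta|)^px_p .$$
Let $x$ be the supremum of $2^{-k}x_k$ over odd $k\ge3$. Then $x\le x\,c\sum_{p\ge3}(6|\theta|)^p\le K\kappa x$, so $x=0$. ∎

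### A Hardy-type inequality

From now on $t\ge0.45$, so that $t-\frac49\ge a_0:=\frac1{180}$. Define
$$g_k(v)=\frac{\mathrm E[\tanh^k(\sqrt v\xi)\cosh^t(\sqrt v\xi)]}{\mathrm E\cosh^t(\sqrt v\xi)} .$$
Fix $v_0>0$. Let $\alpha_0(v)=t$ for $v<v_0$ and $\alpha_0(v)=1$ otherwise. With $W$ a Brownian motion, set
$$M(v,x)=\tfrac1t\,\partial_x\log\mathrm E\cosh^t\big(x+\sqrt{(v_0-v)_+}\,\xi\big),$$
$$dX_v=\alpha_0(v)M(v,X_v)\,dv+dW_v,\qquad X_0=0 .$$

**Lemma S.5.** The process $M(v,X_v)$ is a martingale. Its second moment $\gamma(v)$ satisfies $\gamma(v)\le v$, $\gamma(v_0)=g_2(v_0)$, and
$$\big(v/\gamma(v)\big)'\ge a_0\qquad(v>0).$$

*Proof.* **Step 1: Shape of $M$.** Primes on $M$ denote derivatives in $x$. The function $M$ is odd and is a tilted mean of $\tanh$. Its derivative is the tilted mean of $1-\tanh^2$ plus $t$ times the tilted variance of $\tanh$. Hence $M'>0$ and $M'+M^2\le1$. We claim that
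$$-2MM'\le M''\le0\qquad(x>0).\tag{8}$$
For $v\ge v_0$ we have $M=\tanh$ and the claim is clear. For $v<v_0$, let $\mathcal L=-\partial_v-\frac12\partial_x^2-tM\partial_x$ and $F=M''+2MM'$. Direct computation gives
$$\mathcal LM=0,\qquad\mathcal LM''=3tM'M'',\qquad\mathcal LF=(3t-2)M'F+4(1-t)M(M')^2 .$$
All these functions are bounded, and $M''$ and $F$ vanish at $x=0$. The maximum principle on $x>0$, run backward from $v_0$, gives (8). Itô's formula gives the martingale property and $\gamma'=\mathrm E(M')^2\le1$.

**Step 2: A pointwise inequality.** For $x>0$, let $\rho=1-xM'/M\in[0,1)$ and $y=xM$. By (8),
$$x\rho'\le(1-\rho)(2y-\rho),\qquad xy'=y(2-\rho).$$
Fix $A\in(1,9)$. Near zero, $\rho=O(x^2)$ and $y\sim M'(v,0)x^2$, so $\rho^2<4y/A$. At a first point of equality we would have
$$0\le x(\rho^2-4y/A)'\le\rho^2\big[-A\rho^2+(A+3)\rho-4\big].$$
The bracket has discriminant $(A-1)(A-9)<0$, so it is negative, a contradiction. Letting $A\uparrow9$ gives $\rho^2\le\frac49y$. That is,
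$$(M/x-M')^2\le\tfrac49M^3/x.\tag{9}$$

**Step 3: The law of $X_v$.** Let $p$ be its density relative to $N(0,v)$. For $v\le v_0$, Girsanov's theorem gives $p(x)\propto\mathrm E\cosh^t(x+\sqrt{v_0-v}\,\xi)$. Thus $p'/p=tM$ and $\gamma(v_0)=g_2(v_0)$. For $v>v_0$,
$$p(x)\propto\cosh(x)\,\ell(v_0x/v),\qquad \ell(y)=\mathrm E\cosh^{t-1}(y+\tau\xi),\qquad\tau^2=v_0(1-v_0/v).$$
The function $\ell$ is a convolution of symmetric unimodal functions, so it is nonincreasing on $y>0$. Also
$$\ell(y)\cosh^{1-t}y=\mathrm E(\cosh\tau\xi+\tanh y\,\sinh\tau\xi)^{t-1}$$
is even and convex in $\tanh y$, so it is nondecreasing on $y>0$. In all cases, $tM\le p'/p\le M$ for $x>0$.

**Step 4: Integration by parts.** We have $\mathrm E[X_vf(X_v)]=v\,\mathrm E[f'+fp'/p]$. Taking $f=M$ gives $\mathrm E[X_vM]\le v$. Taking $f=M^2/x$ and using (9) gives
$$\gamma-v\gamma'\ge v\,\mathrm E\big[tM^3/X_v-(M/X_v-M')^2\big]\ge a_0v\,\mathrm E[M^3/X_v].$$
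By Cauchy–Schwarz, $\gamma^2\le\mathrm E[X_vM]\,\mathrm E[M^3/X_v]$. Hence $\gamma-v\gamma'\ge a_0\gamma^2$, which is the claim. ∎

We record the bounds
$$\frac v{1+3v}\le g_2(v)\le\frac v{1+a_0v},\qquad g_4\le Kg_2^2.\tag{10}$$
The upper bound on $g_2$ follows by integrating Lemma S.5 over $(0,v_0]$. For the lower bound, note that $g_2$ is nondecreasing in $t$, because $\tanh^2x$ and $\log\cosh x$ both increase with $|x|$. At $t=0$, use $\tanh^2x\ge x^2/(1+x^2)$ and Cauchy–Schwarz. The last bound follows from $g_4(v)\le K\min(v^2,1)$.

### A two-parameter cavity

Fix a symmetric law $\pi$ and a stable state. Write $q=q_2$ and $\delta_B=R_B-q_{|B|}$. Take $0<\vartheta<|\theta|$ and let $c'=\beta/\vartheta^2$. For $s,u\in[0,1]$, consider the cavity with the following rates.

| Strength | Links, with fair signs | Fields, with $m\sim\pi$ |
|---|---|---|
| $\theta$ | $suc$ | $(1-s)uc$ |
| $\vartheta$ | $s(1-u)c'$ | $(1-s)(1-u)c'$ |

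Write $V(s,u)$ and $\nu_{s,u}$ for the resulting quantities. Here $H_B=0$ for odd $|B|$. For even $p=|B|$,
$$H_B=a_p(u)(q_p+s\delta_B),\qquad a_p(u)=uc\theta^p+(1-u)c'\vartheta^p.\tag{11}$$
Thus $a_2=\beta$, and both $a_p$ and $\partial_ua_p$ lie in $[0,\beta\theta^{p-2}]$.

At $s=0$ the new spin is independent of the state, and $V(0,1)=\log\mathrm Ez^t$. As $\vartheta\to0$, the central limit theorem and the bound $\mathrm E\bar X^2\le e^\beta$ give
$$V(0,0)\to\log\mathrm E\cosh^t(\sqrt{\beta q}\,\xi)-t\beta q/2,\qquad\nu_{0,0}[\varepsilon^{[k]}]\to g_k(\beta q).\tag{12}$$

**Lemma S.6.** Parts 1 and 2 of Proposition 5.1 hold. Moreover, if $\pi$ maximizes $\mathcal B_t$, $\eta=1-1/\beta$ and $r=q/g_2(\beta q)$, then
$$\eta/K\le q\le K\eta,\qquad|r-1|\le K\kappa q.\tag{13}$$

*Proof.* Let $\hat\pi$ be the reweighted law in part 1, with moments $\hat q_k$. It is symmetric. By (1) and (7), the derivative of $\mathcal B_t$ from $\pi$ toward $\hat\pi$ is $\sum_kw_k(\hat q_k-q_k)^2$. Hence $\hat\pi=\pi$, so $\nu_{0,1}[\varepsilon^{[k]}]=q_k$.

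The uniform law on $\pm\sqrt x$ has $\mathcal B_t=\frac12w_2(\beta-1)x^2+o(x^2)$ as $x\to0$. The maximum is therefore positive, and $q>0$.

By (7) and (11), for $k=2,4$ the quantity $\nu_{0,u}[\varepsilon^{[k]}]$ varies by at most $K\beta\theta^2q_4$ over $u\in[0,1]$. With (12) this gives $|q_k-g_k(\beta q)|\le K\kappa q_4$. Hence $g_2(\beta q)\le2q$, and then $q_4\le Kq^2$ by (10). It follows that $|r-1|\le K\kappa q$. Also by (10), $1/\beta+a_0q\le r\le1/\beta+3q$. Together these prove (13).

For every symmetric $\pi$, (7) gives $\partial_uV(0,u)\le0$. For the maximizer, $0\le\nu_{0,u}[\varepsilon^{[p]}]\le2q_4$ for even $p\ge4$, so $\partial_uV(0,u)\ge-Kw_2\theta^2q_4^2$. Integrate in $u$, let $\vartheta\to0$, and use the law on $\pm\sqrt x$ for the lower bound. For every $x\in[0,1]$ we obtain
$$\mathcal G_t(x)-Kw_2\theta^2x^4\le\Phi(t)\le\mathcal G_t(q)+Kw_2\theta^2q^4 .$$
Differentiation shows that
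$$\mathcal G_t(x)=w_2\int_0^x\big(g_2(\beta y)-y\big)\,dy.\tag{14}$$
By (10), any maximizer of $\mathcal G_t$ is at most $\eta/a_0$, and $\max\mathcal G_t\asymp w_2\eta^3$. Part 2 follows. ∎

### The Gaussian limit of the cavity

Let $R$ be a random positive semidefinite array with unit diagonal, whose law is invariant under finite permutations of the indices. Given $R$, let $(\xi_a)$ be centred Gaussian with covariance $R$. Put
$$\mathcal Z(R)=\lim_{k\to\infty}\frac1k\sum_{a\le k}\cosh(\sqrt\beta\,\xi_a).$$
We use the following known result. It combines Talagrand's positivity principle, ultrametricity and approximation by Ruelle cascades [18, Chapter 2] with the control representation of Auffinger and Chen [2].

**Known result.** *Suppose that*
$$k\,\mathrm E[FR_{1,k+1}^p]=\mathrm EF\,\mathrm ER_{12}^p+\sum_{l=2}^k\mathrm E[FR_{1l}^p]\tag{15}$$
*for all $k\ge2$, all $p\ge1$ and all monomials $F$ in $(R_{ab})_{a,b\le k}$. Then $R_{12}\ge0$ almost surely. With $\alpha(v)=\mathrm P(\beta R_{12}\le v)$,*
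$$\mathrm E\log\mathcal Z(R)=\sup_U\mathrm E\Big[\log\cosh\Big(W_\beta+\int_0^\beta\alpha U\,dv\Big)-\frac12\int_0^\beta\alpha U^2\,dv\Big],\tag{16}$$
*where $U$ ranges over progressively measurable processes with $|U|\le1$. For $\alpha=\alpha_0$ with $v_0\le\beta$, the supremum is attained at $U_v=M(v,X_v)$ and equals $t^{-1}\log\mathrm E\cosh^t(\sqrt{v_0}\,\xi)+(\beta-v_0)/2$.*

**Lemma S.7.** Let $q>0$, take $v_0=\beta q$, and put $\Gamma(x)=\gamma(\beta x)$. Every stable state has $R_{12}\ge0$ almost surely, and
$$\lim_{\vartheta\to0}\big[V(1,0)-V(0,0)\big]\ge-w_2\,\nu\Big[\int_q^{R_{12}}\Gamma(x)\,dx\Big].$$

*Proof.* The average of $\bar X$ over $k$ replicas approximates $\langle\bar X\rangle$ in $L^2$, uniformly in $\vartheta$. The central limit theorem for $k$ replicas therefore gives $V(1,0)\to\log\mathrm E\mathcal Z(R)^t-t\beta/2$, where $R$ is the overlap array of the state.

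In (3), take $f=f_1$, $X=1+\sum_{l=2}^kx_lf_l$ and $Y=1+xg$. Here the $f_l$ are products of spins and $g$ is a product of $p$ other spins. Compare the coefficients of $xx_2\cdots x_k$ and average over coordinates. This gives
$$(k-t)\,\nu[FR_{1,k+1}^p]=(1-t)\,\nu[F]\,\nu[R_{12}^p]+\sum_{l=2}^k\nu[FR_{1l}^p].\tag{17}$$

Next, as in [3], introduce Poisson–Dirichlet weights $(v_i)$ of parameter $t$. Use them to mix independent copies of the random measure, and assign overlap zero to replicas from different copies. Call the resulting array $\hat R$.

Suppose $j$ of the first $k$ replicas use the copy of replica 1. Then replica $k+1$ uses that copy with conditional probability $(j-t)/k$. Applying (17) within that copy shows that $\hat R$ satisfies (15), with
$$\alpha(v)=t+(1-t)\,\nu(\beta R_{12}\le v).$$
In particular $R_{12}\ge0$. Moreover $\mathcal Z(\hat R)=\sum_iv_i\mathcal Z_i$ for independent copies $\mathcal Z_i$ of $\mathcal Z(R)$. The standard Poisson–Dirichlet identity [18, Chapter 2] gives $\mathrm E\log\mathcal Z(\hat R)=t^{-1}\log\mathrm E\mathcal Z(R)^t$.

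Insert $U_v=M(v,X_v)$ in (16), and bound $\log\cosh$ below by its tangent at $X_\beta$. The tangent has slope $U_\beta$, and $\mathrm E[U_\beta U_v]=\gamma(v)$. Hence the value of (16) for $\alpha$ is at least its value for $\alpha_0$ plus
$$\frac12\int_0^\beta(\alpha-\alpha_0)\gamma\,dv=-\frac{(1-t)\beta}2\,\nu\Big[\int_q^{R_{12}}\Gamma(x)\,dx\Big].$$
Multiply by $t$ and use (12). ∎

### No stable state improves on the Bethe value

For a stable state, define
$$\mathcal P=V(1,1)+\frac12\sum_kw_k\,\nu[R_{[k]}^2].$$
This does not depend on $\pi$ or $\vartheta$.

**Theorem S.8.** If a stable state satisfies $R_{12}^2\le12(\beta-1)$ almost surely, then $\mathcal P\ge-\Phi(t)$.

*Proof.* Let $\pi$ maximize $\mathcal B_t$. Put
$$\Delta_k^2=\nu[\delta_{[k]}^2],\qquad S^2=\sum_{k\ge4}\frac{w_k}{w_2}\Delta_k^2,$$
$$T(u)=V(1,u)-V(0,u)-\partial_sV(0,u)=\int_0^1(1-s)\,\partial_s^2V(s,u)\,ds .$$
The fixed point equation gives $\partial_sV(0,1)=-\sum_kw_kq_k\,\nu[\delta_{[k]}]$. All terms linear in $\delta$ therefore cancel, and
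$$\mathcal P+\Phi(t)=T(1)+\frac{w_2}2\big(\Delta_2^2+S^2\big).\tag{18}$$

**Step 1: The Gaussian margin.** By Lemma S.5, $\varrho(x)=x/\Gamma(x)$ satisfies $\varrho'\ge a_0$. Also $\varrho(q)=r\le2$ by (13). Since $\varrho$ and $\Gamma$ are nondecreasing, $\Gamma(x)\ge\min(x,q)/2$. Hence
$$\frac{\Gamma(x)-\Gamma(q)}{x-q}=\frac1r\Big(1-\Gamma(x)\frac{\varrho(x)-\varrho(q)}{x-q}\Big)\le\frac1r\Big(1-\frac{a_0}2\min(x,q)\Big).$$
On the interval between $q$ and any $y\in[0,1]$, the mean of $\min(x,q)$ under the weight $|x-q|$ is at least $q/3$. With (13), this gives
$$\int_q^y\big(\Gamma(x)-\Gamma(q)\big)\,dx\le\frac12\Big(1-\frac{a_0q}7\Big)(y-q)^2 .$$
By (7) and (12), $\partial_sV(0,0)\to-w_2\Gamma(q)\,\nu[\delta_{12}]$. Lemma S.7 now yields
$$\lim_{\vartheta\to0}T(0)\ge-\frac{w_2}2\Big(1-\frac{a_0q}7\Big)\Delta_2^2.\tag{19}$$

**Step 2: A priori bounds.** Let $A\subseteq[k]$ be nonempty, and let $f$ be a bounded function of the multi-overlaps of the first $k$ replicas. We claim that
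$$\|\delta_{12}\|_\infty\le K\sqrt q,\qquad\big|\nu_{s,u}[\varepsilon^Af]\big|\le K2^k\sqrt q\ \nu|f|.\tag{20}$$
If $\beta\ge2$, then $q\ge1/K$ by (13), and the claim is immediate.

If $\beta<2$, the hypothesis and (13) give $|R_{12}|\le K\sqrt q$. For even $|B|\ge2$ and every $j$,
$$\nu[R_B^{2j}]=\mathbb E\langle\sigma_1\cdots\sigma_{2j}\rangle^{|B|}\le\nu[R_{12}^{2j}].$$
So $|R_B|\le K\sqrt q$ as well, and $|H_B|\le K\theta^{|B|-2}\sqrt q$. Now scale all cavity rates linearly to zero. At zero, $\varepsilon^Af$ has mean zero, and (6) and (7) bound its derivative along the way. This proves (20).

**Step 3: Comparison of the remainders.** We show that
$$|T(1)-T(0)|\le K\kappa w_2\big(q\Delta_2^2+S^2\big).\tag{21}$$
Applying (7) twice gives
$$\partial_s^2V=\sum_k\binom tka_k\sum_B\chi_k(B)\,a_{|B|}\operatorname{Cov}_{s,u}\big(\varepsilon^{[k]}\delta_{[k]},\varepsilon^B\delta_B\big),$$
where $k$ and $p=|B|$ are even and at least 2. For given $(k,p)$, the absolute values of the coefficients sum to at most $w_2\beta\,2^k3^p\theta^{k+p-4}$. By (1) and Cauchy–Schwarz,
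$$\sum_{k\ge4\text{ even}}6^k\theta^{k-2}\Delta_k\le K|\theta|S.\tag{22}$$
By Lemma S.3, the norms of the $\delta_B$ do not depend on $(s,u)$. We treat three kinds of terms.

*Both $k$ and $p$ are at least 4.* The covariance is at most $\Delta_k\Delta_p$ in absolute value. By (22), these terms total at most $Kw_2\beta\theta^2S^2$.

*Exactly one of $k,p$ equals 2.* Then $[k]\triangle B\ne\emptyset$, so (20) bounds the covariance by $K2^{k+p}\sqrt q\,\Delta_k\Delta_p$. By (22), these terms total at most $Kw_2\beta|\theta|\sqrt q\,\Delta_2S$.

*Both equal 2.* Here the coefficients do not depend on $u$, so we differentiate the covariance in $u$. Let $F$ be the product of its two centred arguments. Then $\|F\|_1\le\Delta_2^2$ and $\|F\|_2\le K\sqrt q\,\Delta_2$. By (7), the derivative is
$$\sum_{|B'|\ge4}\chi_4(B')\operatorname{Cov}_{s,u}\big(F,\varepsilon^{B'}\partial_uH_{B'}\big).$$
If $\beta\ge2$, use $|\partial_uH_{B'}|\le\beta\theta^{|B'|-2}$ and $q\ge1/K$. These terms then vary by at most $Kw_2\beta^2\theta^2q\Delta_2^2$ over $u\in[0,1]$. If $\beta<2$, use $|\partial_uH_{B'}|\le2\theta^{|B'|-2}(q+|\delta_{B'}|)$. They then vary by at most $Kw_2(\theta^2q\Delta_2^2+|\theta|\sqrt q\,\Delta_2S)$.

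Since $\kappa=\beta|\theta|$, the three estimates give (21).

**Step 4: Conclusion.** Combine (18), (19) and (21), and let $\vartheta\to0$:
$$\mathcal P+\Phi(t)\ge w_2\Big[\Big(\frac{a_0}{14}-K\kappa\Big)q\Delta_2^2+\Big(\frac12-K\kappa\Big)S^2\Big].$$
This is nonnegative for small $\kappa_0$. ∎

### Proof of Theorem 3.1 and Proposition 5.1

**Rényi divergences.** The case $t=1$ is trivial. For $t\in[0.45,1)$, take $b=0$ and consider the perturbed system on $n$ spins with edge rate $cn^2/(2(n+1))$. Lemma S.1(d) still applies, since lowering the rate only improves its bounds.

Adding a spin with $\mathrm{Poisson}(c+o(1))$ links gives the system of size $n+1$. Adding $\mathrm{Poisson}(c/2+o(1))$ edges gives the system of size $n$. Hence
$$\log\mathrm EZ_{n+1}^t-\log\mathrm EZ_n^t=V(1,1)-\log\mathbb E\Big\langle\prod_{j\le\mathrm{Poisson}(c/2)}(1+\theta\zeta_j\sigma_{2j-1}\sigma_{2j})\Big\rangle^t+o(1).$$
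Apart from the $o(1)$, the right side is a bounded continuous function of the state. By (4), it equals $\mathcal P$ on stable states.

Average over $\omega$, sum over $n$, and let $L\to\infty$. Lemmas S.1(d) and S.2 and Theorem S.8 give $\liminf\psi_n(0)\ge-\Phi(t)$. Lemma S.1(b) gives the reverse bound. Proposition S.4 and Lemma S.1(a) then give $\Phi_n(t)\to\Phi(t)$.

**Chernoff information.** Since $g_2$ is nondecreasing in $t$, (14) shows that $\max_x\mathcal G_t(x)/(t(1-t))$ is nondecreasing in $t$. By Lemma S.6, $\Phi(1/2)>\Phi(0.45)>0$ for small $\kappa_0$.

Each $\Phi_n$ is concave, so for large $n$ its maximum lies in $[0.45,1]$. Concavity and the continuity of $\Phi$ make the convergence uniform there. For $0<t<0.45$, Lemma S.1(a,b), Proposition S.4 and concavity give $\Phi(t)\le\liminf\Phi_n(t)\le\Phi(0.45)$. Therefore $\mathcal C_n/n\to J^\star>0$.

The same monotonicity in $t$, together with $\max\mathcal G_t\asymp w_2\eta^3$, gives the last display of Proposition 5.1.

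**Error probabilities.** Markov's inequality bounds both errors by $e^{-\mathcal C_n}$.

For the lower bounds, note that $\Phi$ is concave on $(0.45,1)$. At each point it is touched from below by a smooth function $t\mapsto\mathcal B_t(\pi)$. It is therefore continuously differentiable. Under the law proportional to $P_0^{1-t}P_1^t$, exponential Chebyshev bounds now give $\Lambda_n/n\to-\Phi'(t)$ in probability.

If $\Phi'(t)<0$, a change of measure gives
$$P_0(\Lambda_n\ge0)\ge\exp\{-n[\Phi(t)-t\Phi'(t)]+o(n)\}.$$
Let $t$ decrease to the largest maximizer of $\Phi$. If $\Phi'(t)>0$, then similarly
$$P_1(\Lambda_n<0)\ge\exp\{-n[\Phi(t)+(1-t)\Phi'(t)]+o(n)\}.$$
Let $t$ increase to the smallest maximizer. Both maximizers lie in $(0.45,1)$, so both exponents tend to $J^\star$. ∎

### Proof of Proposition 3.2

Let $\pi$ be uniform on $\pm1$. The inequality $\sqrt z\le(\sqrt{z_+}+\sqrt{z_-})/\sqrt2$ gives
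$$J^\star\ge\mathcal B_{1/2}(\pi)\ge\frac c2\Big(1-\mathrm E\sqrt{1+\theta m_1}\Big)-\frac{\log2}2\ge\frac\beta{16}-\frac{\log2}2 .$$
On the other hand, all labels equal $+1$ with probability $2^{-n}$. So $P_1$ is at least $2^{-n}$ times the ER law of mean degree $c+\lambda$. Uniformly in $t$,
$$\Phi_n(t)\le\log2+\frac c2\big[1+t\theta-(1+\theta)^t\big]+o(1).$$
The bracket equals $t(1-t)\int_0^\theta(\theta-y)(1+y)^{t-2}\,dy$. Since $(1+y)^{t-2}\le1-y/2$ on $[0,1]$, it is at most $\theta^2/8-\theta^3/48$. Hence
$$\limsup_n\mathcal C_n/n\le\frac\beta{16}+\log2-\frac\kappa{96}.$$
The claim follows from $100>144\log2$. ∎

### Proof of Theorem 4.1

We use the entropy inequality $\mathrm E_Qf\le\mathrm{KL}(Q\|P)+\log\mathrm E_Pe^f$.

**Minimax risk.** Write $t=t_n$ and let $P_*\propto P_0^{1-t}P_1^t$. Since $\Phi_n'(t)=0$, we have $\mathrm{KL}(P_*\|P_0)=\mathrm{KL}(P_*\|P_1)=\mathcal C_n$. Put $x=\min\{1,C_n/\mathcal C_n\}$. By convexity, $(1-x)P_i+xP_*$ lies in the ball around $P_i$ for $i=0,1$. Every test therefore has risk at least $x/2$.

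The stated test satisfies
$$\frac{\mathcal C_n\varphi}{1-t}\le(\mathcal C_n+t\Lambda_n)_+,\qquad\frac{\mathcal C_n(1-\varphi)}t\le\big(\mathcal C_n-(1-t)\Lambda_n\big)_+ .$$
The exponentials of the right sides have mean at most 2 under $P_0$ and $P_1$, respectively. By the entropy inequality, the risk is at most $(C_n+\log2)/(2\mathcal C_n)$. The constant test $\varphi=1/2$ has risk $1/2$. Now apply Theorem 3.1(2).

**Bayes factor test.** For an event $A$ of $P$-probability $p\in(0,1)$,
$$\min\Big\{1,\frac C{\log(1/p)}\Big\}\le\sup_{\mathrm{KL}(Q\|P)\le C}Q(A)\le\frac{C+\log2}{\log(1/p)}.\tag{23}$$
For the lower bound, mix $P$ with $P(\cdot\mid A)$. For the upper bound, take $f=1_A\log(1/p)$ in the entropy inequality. Now apply Theorem 3.1(3).

**Posterior balls.** The posterior error probability is $p=(1+e^{|\Lambda_n|})^{-1}$, and its mean is $e^{-nJ^\star+o(n)}$. The entropy inequality with $f=1_A$ shows that its worst-case value lies between $p$ and $2p+C$. With probability tending to one, $|\Lambda_n|=O(n)$. On that event, (23) also bounds the worst-case value below by $C/O(n)$. Taking $C=e^{-an}$ completes the proof. ∎
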